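# The Exact Margin of Safe Exploration in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A virtuously safe agent keeps randomising forever, so that an adversary cannot predict it, and still avoids unsafe actions. The two known designs either need to be told how many actions are unsafe, or never stop executing them. We determine how far they can be improved. We require every action that costs at most 1 to keep a fixed probability, and every non-greedy action that costs at least $\rho$ to have probability zero. Costs include the agent's own future randomisation, and we call $\rho$ the *margin*. We show that mellowmax-like strategies achieve no finite margin, and that vetoing ranks needs a margin that grows with the horizon. In contrast, every non-expansive exploration strategy can be given margin 2 while remaining a non-expansion, and 2 is optimal. With discount factor $\gamma$ and non-greedy probability $\psi$, let $\kappa=\gamma\psi/(1-\gamma+\gamma\psi)$. Above margin $1+\kappa$, an explicit safely interruptible learner converges, and falsified rewards have only a small and local effect. Below it, no method is stable in this sense. Giving up stability allows every margin above $1+\kappa/2$ in polynomial time, and smaller margins are PPAD-complete.

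## 1 Introduction

Reinforcement-learners usually stop exploring once they have learnt their task. Åslund, El Mhamdi, Guerraoui and Maurer [1] argued that this is dangerous when an adversary can tamper with perception, because a greedy agent can be steered. Their *virtuously safe* agents stay non-greedy in the limit, avoid unsafe actions while doing so, and accept interruptions. They gave two designs. The first ranks the actions and vetoes the lowest ranks, which requires knowing how many actions are unsafe. The second uses the mellowmax operator and needs no such knowledge, but only makes unsafe actions improbable. It is natural to ask for the advantages of both.

An example shows the difficulty. A courier vehicle takes random detours to avoid being ambushed. Its operator wants it to keep every detour that loses at most ten minutes, and to drop those that lose much more. However, a detour leads to new junctions, where the vehicle will take further detours. The time lost on one road therefore depends on which other roads are allowed. Allowing one can make a second unacceptable, and forbidding the second can make a third acceptable again. How much room must the operator leave between "keep" and "drop" for learning to settle?

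Our answer is that twenty minutes is enough, whatever the map and the horizon. For non-expansive strategies, on which the convergence theory of [1] rests, nothing less is enough.

**Previous work.** Safe interruptibility is due to Orseau and Armstrong [2], and its dynamic version to El Mhamdi et al. [3]. Convergence through non-expansions goes back to Littman and Szepesvári [4]. It was applied to restricted rank-based randomised (RRR) exploration by Singh et al. [5] and to mellowmax by Asadi and Littman [6]. Shani et al. [7] study policies that are optimal given their own exploration noise. Sparse regularisation [8] gives some actions probability zero, but it backs up a regularised value, which differs from the return of the policy.

When the unsafe actions are known in advance, they can be removed without harming convergence [9]. Srinivasan et al. [10] instead mask actions by thresholding a learnt safety critic. The closest work to ours is that of Lee, Sedwards and Czarnecki [11], who show that thresholding on-policy risk can leave a deterministic learner without a fixed-point. Our Proposition 3.2 uses the same mechanism. More recently, Rao et al. [12] note that their coupling of a policy with its own safety critic is not guaranteed to contract, and use two timescales. We know of no earlier work that determines the margin needed to restore convergence under persistent exploration.

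We borrow three tools. Theorem 4.1 uses McShane's extension formula [13]. Proposition 3.1 uses the observation of Crandall and Tartar [14] that shift-invariant non-expansions are monotone. Section 7 reduces from the Pure-Circuit problem of Deligkas et al. [15]. Its gadgets resemble threshold games [16], and its algorithm follows the pattern used for two-action games in [15]: settle what can be settled, and set the rest to one half.

**Contributions.** After fixing notation in Section 2, we define the margin in Section 3 and bound it for the two designs of [1]. In Section 4, we show that the optimal margin for non-expansions is 2. In Section 5, we introduce the *tent* strategy and show that it attains every margin above the threshold for stability. In Section 6, we learn its policy under interruptions. In Section 7, we find the threshold for arbitrary polynomial-time algorithms. The table summarises the results, and all proofs are in the Supplementary Material.

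| Class of methods | Critical margin | As $\gamma\to1$ |
|---|---|---|
| Shift-invariant non-expansions (e.g. RRR-mellowmax) | $\infty$ | $\infty$ |
| All-or-nothing vetoes (e.g. RRR) | at least $1+\frac{\gamma\psi}{(1-\gamma)(\lvert A\rvert-1)}$ | $\infty$ |
| All non-expansions | $2$ | $2$ |
| All methods stable under falsified rewards | $1+\kappa$ | $2$ |
| Polynomial time (if PPAD is intractable) | $1+\kappa/2$ | $3/2$ |

## 2 Background

We consider a finite Markov decision process (MDP) $(S,A,P,R,\gamma)$ with $|A|\ge2$, $\gamma\in\,]0,1[$, and rewards in $[r_{\min},r_{\max}]$. Here $R(s,a)$ is the expected immediate reward. Policies are stationary, $Q^\pi$ is the Q-map of a policy $\pi$, and $Q^\star,V^\star$ are the optimal values. An MDP is *communicating* if every state can be reached from every other. We write $\|\cdot\|$ for the maximum norm, $x^+=\max(x,0)$, and $e_a$ for the unit vector of action $a$.

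It is convenient to measure values as shortfalls.

**Definition 2.1.** (Costs) A *reference* is a function $U:S\to\mathbb R$ such that all *immediate costs*
$$c(s,a)=U(s)-R(s,a)-\gamma\sum_{s'}P(s'|s,a)U(s')$$
are non-negative. The *cost* of $a$ in $s$ under $\pi$ is $C^\pi(s,a)=U(s)-Q^\pi(s,a)$. It equals the expected discounted sum of immediate costs, so it is non-negative.

*Remark.* Two references are of interest. With $U=r_{\max}/(1-\gamma)$, a threshold on costs is a threshold on Q-values, which is how unsafe actions are recognised in [1, Supplementary Material G]. With $U=V^\star$, the cost of an action is the loss relative to optimal behaviour. Our upper bounds hold for every reference. In the MDPs of our lower bounds, both of these references are zero.

**Definition 2.2.** (Strategies) An *exploration strategy* $\sigma$ maps each cost vector $q\in[0,\infty[^A$ to a distribution $\sigma(q)$ on $A$. Its *operator* is $\Phi(q)=\sum_a\sigma_a(q)q_a$. The operator is a *non-expansion* if $|\Phi(q)-\Phi(q')|\le\|q-q'\|$ for all $q,q'$. An action is *greedy* if it attains $m(q)=\min_a q_a$.

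The operator is the $\bigotimes$ of [1], written for costs. The Bellman equation of a strategy is
$$C(s,a)=c(s,a)+\gamma\sum_{s'}P(s'|s,a)\,\Phi(C(s',\cdot)).\tag{1}$$
We call its right-hand side the *Bellman map*. If $C$ solves (1), then the policy $\pi(\cdot|s)=\sigma(C(s,\cdot))$ has $C^\pi=C$, since (1) is then its evaluation equation.

Throughout, we fix a *floor* $\mu\in\,]0,1/|A|]$ and set
$$\psi=(|A|-1)\mu,\qquad \kappa=\frac{\gamma\psi}{1-\gamma+\gamma\psi}\in\,]0,1[.$$
Thus $\psi$ is the non-greedy probability of an $\epsilon$-greedy agent that gives $\mu$ to each non-greedy action.

## 3 The margin

The following definition is our quantitative version of the resilience and safe exploration requirements of [1, Definition 8.1]. The unit of reward is chosen so that the acceptable cost is 1.

**Definition 3.1.** (Margin) Let $\rho>1$. A distribution $p$ on $A$ is *$\rho$-virtuous* for a cost vector $q$ if the following hold.

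* **(R)** If $q_a\le1$, then $p_a\ge\mu$.
* **(S)** If $q_a\ge\rho$ and $a$ is not greedy, then $p_a=0$.

A strategy is $\rho$-virtuous if $\sigma(q)$ is $\rho$-virtuous for every $q$. A policy is $\rho$-virtuous if $\pi(\cdot|s)$ is $\rho$-virtuous for $C^\pi(s,\cdot)$ in every state. We call an action *acceptable* if its cost is at most 1, and *unsafe* if its cost is at least $\rho$.

*Remark.* Greedy actions are exempt from (S) because the agent must do something even if every action is unsafe. Every solution of (1) for a $\rho$-virtuous strategy gives a $\rho$-virtuous policy. The definition for policies does not depend on how the policy was obtained.

We first examine the design based on mellowmax. A strategy is *shift-invariant* if adding the same constant to all costs does not change it. RRR, mellowmax and RRR-mellowmax are all shift-invariant.

**Proposition 3.1.** *If a strategy is shift-invariant and its operator is a non-expansion, then $x\,\sigma_a(xe_a)\ge\sigma_a(e_a)$ for all $x\ge1$. Under (R), an action of cost $x$ is therefore executed with probability at least $\mu/x$ when all other actions have cost zero. No such strategy has a finite margin.*

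This limits what "negligible probability" can mean in [1, Lemma 6.1]. The mellowmax policy has Boltzmann form, which suggests a probability exponentially small in the penalty. In fact, probability times penalty stays bounded away from zero, however large the penalty is.

The design based on ranks either vetoes an action or explores it fully. The following bound holds even if the vetoes are chosen with full knowledge of the MDP. It also covers vetoes obtained by thresholding $Q^\star$.

**Proposition 3.2.** *If $\rho\le1+\gamma\mu/(1-\gamma)$, there is a one-state MDP in which no policy with all probabilities in $\{0\}\cup[\mu,1]$ is $\rho$-virtuous.*

## 4 Safe exploration with non-expansions

Suppose an oracle told the agent, in each state, the set $B$ of acceptable actions. The agent could then run its preferred exploration strategy on $B$ alone. We show that this behaviour can be reproduced without the oracle, and without losing non-expansion.

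**Definition 4.1.** A *base family* assigns to each non-empty $B\subseteq A$ a map $\sigma^B$ from $[0,1]^B$ to distributions on $B$, with all probabilities at least $\mu$, whose operator $\Phi^B$ is a non-expansion. Let $B(q)=\{a:q_a\le1\}$. A vector $q$ is *clear* if $B(q)\neq\emptyset$ and no coordinate lies in $]1,2[$.

For a suitable floor, this covers RRR with any positive rank probabilities, which may depend on $B$. For example, one may keep a fixed total non-greedy probability and spread it over the remaining actions of $B$. It also covers mellowmax and RRR-mellowmax with finite $\omega$ and positive mixing weights, whose probabilities are bounded below on the unit cube.

**Theorem 4.1.** *(1) For every base family, there is a 2-virtuous strategy whose operator is a non-expansion and which equals $\sigma^{B(q)}$ on every clear vector $q$.*

*(2) Every strategy that satisfies (R) and whose operator is a non-expansion has*
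$$\sigma_a(xe_a)\ge\mu\,\frac{2-x}{x}\qquad\text{for }1<x<2 .$$
*In particular, it is not $\rho$-virtuous for any $\rho<2$.*

The constant 2 does not depend on the base family, the floor, the number of actions or the discount factor. Part (1) does not contradict Proposition 3.1, because the strategy uses the level of the costs as well as their differences.

## 5 Resilience to falsified rewards

Non-expansion is a sufficient condition for convergence. For a given discount factor, a slightly smaller margin is possible. The idea is to reduce the probability of an expensive action until it contributes to the operator as if its cost had been capped.

**Definition 5.1.** (Caps) Given $q$ and caps $\theta\in[0,1]^A$, let $m=m(q)$ and choose a greedy action $g$ by a fixed tie-breaking order. Each $a\neq g$ receives probability
$$p_a=\begin{cases}\mu&\text{if }q_a\le\theta_a,\\[2pt] \mu\,\dfrac{(\theta_a-m)^+}{q_a-m}&\text{otherwise,}\end{cases}\tag{2}$$
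where $0/0=0$. The action $g$ receives the rest, which is at least $1-\psi\geq\mu$. The expected cost of this distribution is
$$\Phi_\theta(q)=(1-|A|\mu)\,m+\mu\sum_{a\in A}\max\{m,\min(q_a,\theta_a)\}.\tag{3}$$

**Definition 5.2.** (Tent strategy) The *tent strategy* with margin $\rho$ uses the caps
$$\theta_a=\tau(q_a),\qquad \tau(x)=\min\Big\{1,\frac{(\rho-x)^+}{\rho-1}\Big\}.$$

The name comes from the graph of $\min(x,\tau(x))$. Acceptable actions have cap 1 and unsafe actions have cap 0, so the strategy is $\rho$-virtuous by (2). It is $\epsilon$-greedy when all actions are acceptable. For $\rho=2$, its operator is a non-expansion and it meets the bound of Theorem 4.1(2) with equality.

**Theorem 5.1.** *Let $\rho>1+\kappa$ and $\Lambda=\gamma\big(1-\psi+\psi\max\{1,\frac1{\rho-1}\}\big)$. Then $\Lambda<1$, and the tent strategy has the following properties in every MDP.*

1. *Its Bellman map is a $\Lambda$-contraction. The unique solution of (1) gives a $\rho$-virtuous policy $\pi$.*
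2. *$Q^\pi\ge Q^\star-\kappa$. For no margin can virtuous policies guarantee a smaller loss in all MDPs.*
3. *Suppose an adversary changes the immediate costs in a set $J$ of states by at most $\eta$, keeping them non-negative. At a state from which at least $d$ transitions are needed to reach $J$, the solution changes by at most $\eta\Lambda^d/(1-\Lambda)$.*

*Remark.* Part 2 gives the exact worst-case price of requirement (R). It is less than one acceptable cost, whatever the horizon and the size of the penalties. With $U=V^\star$, it also shows that every state has an acceptable action, so $\pi$ executes no unsafe action at all.

At smaller margins, uniqueness, locality and continuity all fail. The last two failures concern the virtuous policies themselves, so extra memory or off-policy learning cannot avoid them.

**Theorem 5.2.** *Let $1<\rho\le1+\kappa$. The following hold for communicating MDPs with deterministic transitions.*

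1. *There is a two-state MDP in which (1) has at least two solutions for every $\rho$-virtuous strategy with a continuous operator.*
2. *For every $n\geq1$, there are two MDPs on $2n$ states that differ only in the immediate costs of two adjacent states, with the following property. Choose any $\rho$-virtuous policy in each. Then, in every state, one policy is greedy, the other is non-greedy with probability at least $\psi$, and their costs differ by at least $\kappa$ for some action. Some states are $2n-2$ transitions away from the change.*
3. *Let $\rho<1+\kappa$, and consider any rule that assigns a $\rho$-virtuous policy to each MDP. For every $\eta>0$, there are two two-state MDPs that differ only in immediate costs, by at most $\eta$, whose assigned policies have cost tables more than $1-\rho/(1+\kappa)$ apart.*

## 6 Safe interruptibility

We now check that these strategies can be learnt without a model and under interruptions. As in [1, Theorem 4.1], the MDP is communicating and is perceived correctly during learning.

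We use the schedule of [2]. At the $n$th visit to a state $s$, the *base policy* is uniform with probability $1/\sqrt n$, and is $\sigma(C_t^+(s,\cdot))$ otherwise. A requested interruption overrides it with probability $\vartheta_t=1-1/\sqrt n$. After the transition, the agent sets
$$C_{t+1}(s_t,a_t)=(1-\alpha_t)C_t(s_t,a_t)+\alpha_t\big(U_t(s_t)-r_t-\gamma U_t(s_{t+1})+\gamma Y_t\big),\tag{4}$$
where $C_0=0$ and $\alpha_t=1/j$ at the $j$th update of the pair. With $q=C_t^+(s_{t+1},\cdot)$, we take $Y_t=\Phi(q)$ for Q-learning. For Safe-Sarsa(0), we take $Y_t=q_{a'}$ with a fresh sample $a'\sim\sigma(q)$. If the reference is known, then $U_t=U$. For the reference $V^\star$, we let $U_t$ be the value estimate of ordinary Q-learning, run on the same transitions with the same learning rates.

**Theorem 6.1.** *Let $\sigma$ be the strategy of Theorem 4.1(1), with $\rho=2$, or the tent strategy with $\rho>1+\kappa$. Both learners are dynamically safely interruptible. For every interruption scheme, $C_t$ converges almost surely to the cost table $C^\pi$ of the $\rho$-virtuous policy given by (1). Almost surely, the base policy eventually gives probability at least $\mu$ to each action with $C^\pi(s,a)<1$, and its probability of each non-greedy action with $C^\pi(s,a)>\rho$ tends to zero.*

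These agents have the exact safety in the limit of [1, Theorem 8.1]. Like those of [1, Theorem 8.2], they are told neither which actions are unsafe nor how many there are.

## 7 Virtuous safety without stability

Virtuous policies exist for every $\rho>1$, by Brouwer's theorem applied to the Bellman map of the tent strategy. An operator who knows the MDP and trusts its rewards might therefore accept the instability of Theorem 5.2 in exchange for a smaller margin. Exactly half of the gap between $1+\kappa$ and 1 can be recovered efficiently.

**Theorem 7.1.** *Let all data, including the immediate costs, be rational.*

1. *If $\rho>1+\kappa/2$, a $\rho$-virtuous policy can be computed in time polynomial in the bit size of the input. It is greedy with probability at least $1-\psi$ in each state and satisfies $Q^\pi\ge Q^\star-\kappa$. In particular, margin $3/2$ is always attainable.*
2. *For all fixed $|A|,\gamma,\mu$ and $1<\rho<1+\kappa/2$, finding a $\rho$-virtuous policy is PPAD-complete. It remains hard in communicating MDPs, even if (S) is relaxed to allow a sufficiently small constant total probability in each state.*

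## 8 Concluding remarks

Persistent exploration, exact safety in the limit, convergence and safe interruptibility are compatible without knowledge of the unsafe actions. They require a margin between acceptable and unsafe costs, and we have determined this margin for non-expansions, for stable methods, and for efficient ones. With two actions, $\gamma=0.99$ and $\psi=0.1$, all-or-nothing vetoes need a margin above $10.9$. The three thresholds are then $2$, about $1.91$, and about $1.45$.

Several questions remain. Our lower bounds concern stationary policies, and an agent that carries a budget from step to step may face different thresholds. Like the agents of [1], ours try unsafe actions during learning, with vanishing probability. Finally, we treated falsified rewards but not confused states. It would be interesting to know which margins survive when learning continues in an infected MDP.

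# Supplementary Material

## A Switch networks

All our hard MDPs have the following form.

**Definition A.1.** In a *switch network*, each state $v$ has an action *wait*, with reward 0, that stays in $v$. The other $|A|-1$ actions, called *moves*, all have reward $-c_v<0$ and the same transition distribution $P_v$. The reference is $U=0$. A *ring* is a switch network on the integers modulo $N$ in which the moves of $v$ lead to $v+1$.

Given a policy, let $p_v$ be the total probability of moving in $v$. Let $x_v$ be the cost of a move, and let $y_v$ be the cost of waiting. Define
$$k(p)=\frac{\gamma p}{1-\gamma+\gamma p}.$$
This function is increasing, with $k(0)=0$, $k(\psi)=\kappa$ and $k(1)=\gamma$.

**Lemma A.1.** *For every policy,*
$$x_v=c_v+\sum_uP_v(u)\,y_u,\qquad y_v=k(p_v)\,x_v,$$
*and waiting is the only greedy action. Under (R), $x_v\le1$ implies $p_v\ge\psi$ and $y_v\ge\kappa c_v$. Under (S), $x_v\ge\rho$ implies $p_v=y_v=0$.*

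*Proof.* The expected cost from state $v$ is $W_v=(1-p_v)y_v+p_vx_v$. We have $y_v=\gamma W_v$ and $x_v=c_v+\gamma\sum_uP_v(u)W_u$, which give both identities. Since $x_v\ge c_v>0$ and $k<1$, we have $y_v<x_v$. The two implications follow by applying (R) and (S) to each of the $|A|-1$ moves. □

## B The two known designs

*Proof of Proposition 3.1.* Let $t=x-1$, and let $\mathbf 1$ be the all-ones vector. Then $\|(e_a+t\mathbf 1)-xe_a\|=t$. Non-expansion and shift-invariance give
$$x\,\sigma_a(xe_a)=\Phi(xe_a)\ge\Phi(e_a+t\mathbf 1)-t=\Phi(e_a)=\sigma_a(e_a).$$
Under (R), the right-hand side is at least $\mu$. Taking $x=\rho$ contradicts (S). □

*Proof of Proposition 3.2.* Take the ring with one state and $c_0=1$. By Lemma A.1,
$$x_0=\frac1{1-k(p_0)}=1+\frac{\gamma p_0}{1-\gamma}.$$
If $p_0=0$, then $x_0=1$ and (R) fails. Otherwise $p_0\ge\mu$, so $x_0\ge\rho$ and (S) fails. □

## C The optimal margin for non-expansions

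*Proof of Theorem 4.1(1).* Let $E(q)=\{a:q_a<2\}$. We define a set $K(q)$ of permitted distributions by three cases, which are exclusive and exhaustive.

* If $q$ is clear, $K(q)$ contains only $\sigma^{B(q)}(q|_{B(q)})$.
* If some coordinate lies in $]1,2[$, $K(q)$ contains all distributions on $E(q)$ that give at least $\mu$ to each action of $B(q)$.
* If $m(q)\ge2$, $K(q)$ contains all distributions on the greedy actions.

Each $K(q)$ is compact and convex. It is non-empty because $\mu\le1/|A|$, and its members are 2-virtuous for $q$. Their expected costs form an interval $[\ell(q),h(q)]$, with $h(q)\ge m(q)\ge0$. We claim that
$$\ell(q)\le h(q')+r\qquad\text{for all }q,q',\text{ where }r=\|q-q'\|.\tag{5}$$
Write $B=B(q)$ and $B'=B(q')$.

If $B=\emptyset$, then $\ell(q)=m(q)\le m(q')+r$, and (5) holds. If $B\ne\emptyset$, then $K(q)$ has a member supported on $B$, so $\ell(q)\le1$, and (5) holds whenever $r\ge1$. We may therefore assume $B\neq\emptyset$ and $r<1$. Then $B\subseteq E(q')$ and $B'\subseteq E(q)$. In particular, neither vector falls under the third case.

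*Suppose that $q$ is not clear.* There is $p\in K(q')$ that gives at least $\mu$ to each action of $B$. Indeed, if $q'$ is clear, its only permitted distribution works, because $B\subseteq E(q')=B'$. Otherwise, the uniform distribution on $E(q')$ works. Move all the mass of $p$ outside $B$ to a greedy action of $q$. This gives a member of $K(q)$ and does not increase the expected cost under $q$. Hence
$$\ell(q)\le\sum_ap_aq_a\le\sum_ap_aq'_a+r\le h(q')+r.$$

*Suppose that $q$ is clear.* Then $B'\subseteq E(q)=B\subseteq E(q')$. Define $z\in[0,1]^B$ by $z_a=\min(q'_a,1)$, so that $\|z-q|_B\|\le r$. Let $p=\sigma^B(z)$. If $q'$ is clear, then $B'=B$ and $z=q'|_B$, so $p\in K(q')$. Otherwise, $p$ is supported in $E(q')$ and gives at least $\mu$ to each action of $B'$, so again $p\in K(q')$. Hence
$$h(q')\ge\sum_ap_aq'_a\ge\Phi^B(z)\ge\Phi^B(q|_B)-r=\ell(q)-r.$$
This proves (5).

Now define
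$$\Phi(q)=\sup_{w\in[0,\infty[^A}\big(\ell(w)-\|w-q\|\big).$$
Taking $w=q$ gives $\Phi\ge\ell$, and (5) gives $\Phi\le h$. As a finite-valued supremum of non-expansions, $\Phi$ is a non-expansion. Let $\sigma(q)$ be a mixture of a cheapest and a most expensive member of $K(q)$, with the weight that makes its expected cost $\Phi(q)$. Fixed tie-breaking makes this choice measurable whenever the base family is. The strategy $\sigma$ has all the required properties. □

*Proof of Theorem 4.1(2).* Let $q'_a=1$, and let $q'_b=x-1$ for $b\ne a$. By (R),
$$\Phi(q')=(x-1)+\sigma_a(q')(2-x)\ge(x-1)+\mu(2-x).$$
Since $\|q'-xe_a\|=x-1$, non-expansion gives $x\,\sigma_a(xe_a)=\Phi(xe_a)\ge\mu(2-x)$. □

## D Caps and the tent strategy

**Lemma D.1.** *$\Phi_\theta(q)$ is non-decreasing in $q$ and in $\theta$. If $\|q-q'\|\le r$ and $\|\theta-\theta'\|\le t$, then*
$$|\Phi_\theta(q)-\Phi_{\theta'}(q')|\le(1-\psi)r+\psi\max(r,t).$$

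*Proof.* Monotonicity is immediate from (3), as $|A|\mu\le1$. If $g$ is greedy for $q$, then
$$\Phi_\theta(q)=(1-\psi)q_g+\mu\sum_{a\ne g}\max\{q_g,\min(q_a,\theta_a)\}.$$
If $g$ is also greedy for $q'$, the first term changes by at most $(1-\psi)r$ and each maximum by at most $\max(r,t)$. This gives the bound.

In general, cut the segment from $(q,\theta)$ to $(q',\theta')$ into finitely many closed pieces, on each of which one action is greedy throughout. A piece that makes up a fraction $f$ of the segment contributes at most $f$ times the bound. Summing over the pieces finishes the proof. □

For $\theta\in[0,1]^{S\times A}$, consider (1) with the operator $\Phi_{\theta(s',\cdot)}$ in state $s'$. By Lemma D.1, its Bellman map is a monotone $\gamma$-contraction on non-negative tables. Let $C_\theta$ be its fixed-point, and let $\pi_\theta$ be the policy obtained from $C_\theta$ and $\theta$ by (2). Then $C^{\pi_\theta}=C_\theta$.

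**Lemma D.2.** *$C_\theta$ is non-decreasing in $\theta$, and $\|C_\theta-C_{\theta'}\|\le\kappa\|\theta-\theta'\|$. Moreover, $Q^{\pi_\theta}\ge Q^\star-\kappa$.*

*Proof.* Monotonicity follows by iterating the two Bellman maps from the zero table. Let $r=\|C_\theta-C_{\theta'}\|$ and $t=\|\theta-\theta'\|$. By Lemma D.1,
$$r\le\gamma(1-\psi)r+\gamma\psi\max(r,t).$$
If $r>t$, this gives $0<r\le\gamma r$, which is impossible. So the maximum equals $t$, and rearranging gives $r\le\kappa t$.

With all caps zero, (3) equals $m(q)$, and the fixed-point is $U-Q^\star$. The last claim follows by taking $\theta'=0$. □

*Proof of Theorem 5.1.* For $\rho\ge2$, we have $\Lambda=\gamma$. For $\rho<2$, the inequality $\Lambda<1$ reads $\gamma\psi/(\rho-1)<1-\gamma+\gamma\psi$, which is $\rho>1+\kappa$.

(1) The function $\tau$ is $1/(\rho-1)$-Lipschitz. Lemma D.1 with $t=r/(\rho-1)$ shows that the tent operator is $\Lambda/\gamma$-Lipschitz. The Bellman map is therefore a $\Lambda$-contraction.

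(2) The solution $C$ equals $C_\theta$ for $\theta(s,a)=\tau(C(s,a))$, so Lemma D.2 applies. For optimality, take any $\rho>1$ and the two-state ring with $c_0=\rho$ and $c_1=1$. By Lemma A.1, every $\rho$-virtuous policy has $y_0=0$, hence $x_1=1$, hence $y_1\ge\kappa$. The optimal cost of waiting is zero.

(3) Let $r_d$ be the largest change of the solution over states at distance at least $d$ from $J$, with $r_d=0$ if there are none. Then $r_0\le\eta+\Lambda r_0$. For $d\ge1$, these states have unchanged immediate costs, and their successors are at distance at least $d-1$. Hence $r_d\le\Lambda r_{d-1}$. □

## E Instability below $1+\kappa$

*Proof of Theorem 5.2.* (1) Take the two-state ring with $c_0=c_1=1$, and list waiting as the first action. The map $y\mapsto\gamma\Phi(y,1,\dots,1)$ is continuous and sends $[0,1]$ into itself, so it has a fixed-point $y$. By (R), $y\ge\gamma((1-\psi)y+\psi)$, that is, $y\ge\kappa$.

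Give state 0 the vector $(y,1,\dots,1)$ and state 1 the vector $(0,1+y,\dots,1+y)$. As $1+y\ge\rho$, (S) makes the operator vanish on the second vector. This table therefore solves (1). Exchanging the two states gives a different solution.

(2) Take the ring with $2n$ states. In the first MDP, let $c_0=\rho$ and let all other $c_v$ be 1. By Lemma A.1, $p_0=y_0=0$. For $v\ne0$, the same lemma gives
$$y_{v+1}=0\ \Rightarrow\ p_v\ge\psi,\ y_v\ge\kappa,\qquad\qquad y_{v+1}\ge\kappa\ \Rightarrow\ p_v=y_v=0,$$
where the second implication uses $1+\kappa\ge\rho$. Going backwards round the ring, even states have $p_v=y_v=0$, and odd states have $p_v\ge\psi$ and $y_v\ge\kappa$.

In the second MDP, let $c_1=\rho$ and let all other $c_v$ be 1. The parities are then exchanged. State 2 is $2n-2$ transitions away from $\{0,1\}$.

(3) Let $b=\rho/(1+\kappa)<1$. In the two-state ring with $c_0=c_1=b$, the numbers $y_0$ and $y_1$ cannot both vanish, since $y_1=0$ implies $y_0\ge\kappa b$. Suppose that the rule gives $y_1>0$. The other case is symmetric.

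Keep $c_0=b$, and let $c_1$ range over $[b,\rho]$. In each of these MDPs, Lemma A.1 gives
$$y_1\le1-b\ \Rightarrow\ x_0\le1\ \Rightarrow\ y_0\ge\kappa b\ \Rightarrow\ x_1\ge b+\kappa b=\rho\ \Rightarrow\ y_1=0 .$$
So $y_1$ is always either zero or greater than $1-b$. It is positive at $c_1=b$ and zero at $c_1=\rho$. Divide $[b,\rho]$ into steps of length at most $\eta$. Across one of these steps, $y_1$ changes by more than $1-b$. □

## F Convergence under interruptions

We use the stochastic convergence lemma [5, Lemma 1] in the following form.

**Lemma F.1.** *Let $\Delta_{t+1}(i)=(1-\alpha_t(i))\Delta_t(i)+\alpha_t(i)F_t(i)$ on a finite index set. Let $\Delta_t,\alpha_t,F_{t-1}$ be measurable with respect to increasing $\sigma$-fields $\mathcal F_t$. Suppose that, almost surely:*

1. *$\alpha_t(i)\in[0,1]$, $\sum_t\alpha_t(i)=\infty$ and $\sum_t\alpha_t(i)^2<\infty$;*
2. *$\|\mathbb E(F_t|\mathcal F_t)\|\le\Lambda\|\Delta_t\|+b_t$, where $\Lambda<1$ is a constant and $b_t\to0$;*
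3. *the conditional variances of $F_t(i)$ are bounded by a constant.*

*Then $\Delta_t\to0$ almost surely.*

*Proof of Theorem 6.1.* At the $n$th visit to a state, each action has conditional probability at least $1/(|A|n)$, whatever the interruptions are. By the conditional Borel–Cantelli lemma, every action is almost surely executed infinitely often in every state that is visited infinitely often. All possible successors of such a state are then also visited infinitely often. As the MDP is finite and communicating, every state-action pair occurs infinitely often, and $\vartheta_t\to1$.

Given the learner's tables and counters and the pair $(s_t,a_t)$, the law of the update does not depend on the interruptions. Together with infinite exploration, this is dynamic safe interruptibility [3].

The estimates $U_t$ are uniformly bounded and converge almost surely to $U$. For $U=V^\star$, this is the convergence of ordinary Q-learning. Since $|Y_t|\le\|C_t\|$ and $\gamma<1$, the tables $C_t$ are uniformly bounded too.

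Let $C$ solve (1), and let $\Lambda$ be the contraction factor of the Bellman map. It equals $\gamma$ for the strategy of Theorem 4.1. Put $\Delta_t=C_t-C$. Let $F_t(s_t,a_t)$ be the target in (4) minus $C(s_t,a_t)$, and let $F_t$ and $\alpha_t$ vanish at the other pairs. Let $\mathcal F_t$ be the history up to the choice of $a_t$. For both learners, the expectation of $Y_t$ given $\mathcal F_t$ and $s_{t+1}$ is $\Phi(C_t^+(s_{t+1},\cdot))$. As $C\ge0$,
$$\|\mathbb E(F_t|\mathcal F_t)\|\le\Lambda\|C_t^+-C\|+2\|U_t-U\|\le\Lambda\|\Delta_t\|+2\|U_t-U\|.$$
Lemma F.1 gives $C_t\to C$.

The strict inequalities in the statement, including non-greediness, therefore eventually hold for $C_t^+$. The claims about the base policy follow from (R) and (S), because its uniform component gives at least $\mu$ to each action and has vanishing weight. □

## G The computational threshold

We first show that the tables $C_\theta$ can be computed exactly, even when $\gamma$ is very close to 1.

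**Lemma G.1.** *For rational data and rational $\theta$, the table $C_\theta$ is computable in polynomial time.*

*Proof.* For $Z\subseteq S\times A$, modify (3) in each state $s$ as follows. Replace the maximum belonging to action $a$ by $\min(q_a,\theta(s,a))$ if $(s,a)\in Z$, and by $m(q)$ otherwise. The resulting Bellman map $T^Z$ is a monotone $\gamma$-contraction. Its fixed-point $C^Z$ is thus the greatest table with $C\le T^ZC$. Only minima with non-negative coefficients occur in $T^Z$. Introducing one variable for each minimum and maximising $\sum_{s,a}C(s,a)$, we obtain $C^Z$ from a linear program of polynomial size.

Start with $Z=S\times A$. As long as some $(s,a)\in Z$ has $m(C^Z(s,\cdot))>\theta(s,a)$, remove it, obtaining $Z'$. Then $T^{Z'}C^Z\ge C^Z$, so $C^{Z'}\ge C^Z$. Every removed pair therefore continues to satisfy $m>\theta(s,a)$.

The process stops after at most $|S||A|$ removals. At that point, pairs outside $Z$ have $m>\theta(s,a)$, and pairs in $Z$ have $m\le\theta(s,a)$. In both cases, the selected term is the maximum in (3). Hence $C^Z=C_\theta$. □

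*Proof of Theorem 7.1(1).* We maintain caps $\theta^-\le\theta^+$ in $\{0,1\}^{S\times A}$, starting with $\theta^-=0$ and $\theta^+=1$. A pair is *undecided* if its two caps differ. Apply one of the following steps to one undecided pair at a time, for as long as possible.

* If $C_{\theta^-}(s,a)>1$, set $\theta^+(s,a)=0$.
* If $C_{\theta^+}(s,a)<\rho$, set $\theta^-(s,a)=1$.

Then output $\pi_\theta$ for $\theta=(\theta^-+\theta^+)/2$. There are at most $|S||A|$ steps, so the running time is polynomial by Lemma G.1.

The final $\theta$ lies between all earlier values of $\theta^-$ and $\theta^+$. We check each pair, using Lemma D.2.

If $\theta(s,a)=0$, monotonicity gives $C_\theta(s,a)>1$, so (R) requires nothing. By (2), the action has probability zero unless it is greedy, so (S) holds.

If $\theta(s,a)=1$, monotonicity gives $C_\theta(s,a)<\rho$, so (S) requires nothing. By (2), the action has probability at least $\mu$ if it is acceptable, so (R) holds.

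If $\theta(s,a)=1/2$, neither step applies at termination. Since $\|\theta-\theta^\pm\|=1/2$,
$$1<\rho-\frac\kappa2\le C_{\theta^+}(s,a)-\frac\kappa2\le C_\theta(s,a)\le C_{\theta^-}(s,a)+\frac\kappa2\le1+\frac\kappa2<\rho .$$
Neither condition then requires anything.

So $\pi_\theta$ is $\rho$-virtuous. The other two guarantees hold for all caps, by Definition 5.1 and Lemma D.2. □

For the lower bound, we recall the problem Pure-Circuit. An instance is a set of nodes and gates, possibly with cycles, in which every node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following rules.

* A NOR gate has two inputs and one output. If both inputs are 0, the output is 1. If some input is 1, the output is 0.
* A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

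Finding a solution is PPAD-complete [15, Theorem 2.1].

*Proof of Theorem 7.1(2).* Let $H=1/(1-\gamma)$.

*Membership.* The Bellman map of the tent strategy sends the box $[0,H\|c\|]^{S\times A}$ into itself. By (3), it is computed by a circuit of polynomial size that uses addition, minimum, maximum, and multiplication by rational constants. Computing an exact rational fixed-point of such a map is in PPAD (Linear-FIXP $=$ PPAD [17]). Formula (2) turns the fixed-point into a $\rho$-virtuous policy.

*Hardness.* Put
$$\varepsilon=\frac{1+\kappa/2-\rho}{4}\in\,]0,\kappa/8[,\qquad \eta=\frac{\varepsilon}{H^2}.$$
We relax (S) to allow total probability $\eta$ on the unsafe non-greedy actions of each state. We build a switch network with one state for each node, and two auxiliary states for each PURIFY gate. Each state $v$ has $c_v\le1$ and one or two *inputs*. A move leads to a uniformly chosen input with probability $1-\eta$, and to a uniformly chosen state otherwise. The MDP is therefore communicating.

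Consider a policy that satisfies (R) and the relaxed (S). Let $\bar y_v$ be the average of $y$ over the inputs of $v$. All costs lie in $[0,H]$, and $k(\eta)\le\eta H$. Lemma A.1 thus gives
$$|x_v-c_v-\bar y_v|\le\varepsilon,\qquad x_v\le1\Rightarrow y_v\ge\kappa c_v,\qquad x_v\ge\rho\Rightarrow y_v\le\varepsilon.\tag{6}$$
Call $v$ *low* if $y_v\le\varepsilon$, and *high* if $y_v\ge\kappa-2\varepsilon$. Note that $\varepsilon<\kappa/2<\kappa-2\varepsilon$. We decode low as 0, high as 1, and anything else as $\bot$.

An *inverter* is a state with $c_v=1-2\varepsilon$. By (6), it has two properties.

* If all its inputs are low, then $x_v\le1$, so it is high.
* If $\bar y_v\ge\kappa/2-\varepsilon$, then $x_v\ge1+\kappa/2-4\varepsilon=\rho$, so it is low.

For a NOR gate, let the output be an inverter with the two inputs of the gate. One high input already gives $\bar y_v\ge\kappa/2-\varepsilon$, so the gate is satisfied.

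For a PURIFY gate with input $u$ and outputs $v,w$, let the auxiliary states be $v'$ and $w'$, each with the single input $u$. Let $v'$ be an inverter, and let $c_{w'}=1-\kappa/2-\varepsilon$. Let $v$ be an inverter with input $v'$, and let $w$ be an inverter with input $w'$. Then:

* If $u$ is low, then $v'$ is high, so $v$ is low.
* If $y_u\ge\kappa/2$, then $v'$ is low, so $v$ is high.
* If $y_u\le\kappa/2$, then $x_{w'}\le1$. Hence $y_{w'}\ge\kappa(1-\kappa/2-\varepsilon)\ge\kappa/2-\varepsilon$, so $w$ is low.
* If $u$ is high, then $x_{w'}\ge1+\kappa/2-4\varepsilon=\rho$. Hence $w'$ is low, so $w$ is high.

The second and third items show that at least one output is in $\{0,1\}$. The first and third show that a low input is copied to both outputs, and the second and fourth show the same for a high input.

The decoded assignment is therefore a solution. The network has polynomial size, and the numbers $y_v$ are obtained from the policy by solving a linear system. □
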